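# A Note on the Number of Cuts and Lifted Facets Needed in Zero-One Programming

Claude

*Autonomous unpublished manuscript*

For zero-one problems in $n$ variables with a nonnegative constraint matrix, we ask how many valid inequalities are needed to cut off every zero-one point that is at least $r$ deletions away from feasibility. For each fixed $r$ the worst case has order exactly $2^n/n^{r+1/2}$. For $r=1$, where all infeasible points are cut off, this order is attained by facets that are sequentially lifted from inequalities with coefficients 1 and 2. For $r\ge2$ facets attain it to within a factor $\log n$. The upper bounds rest on a covering theorem for polynomials of low degree, which shows that every antichain can be covered by $O(2^n/n^{r+1/2})$ Hamming balls of fixed radius $r$.

---

LET $a_0,a_1,\dots,a_n$ be nonnegative integer vectors with any number of components, where $n\ge2$ and $a_j\le a_0$ for all $j\in N=\{1,\dots,n\}$. Put

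$$P=\Big\{x\in[0,1]^n \,\Big|\, \sum_{j\in N}a_jx_j\le a_0\Big\},\qquad P_I=\operatorname{conv}\big(P\cap\{0,1\}^n\big).\tag{1}$$

We identify zero-one vectors with subsets of $N$ and call those in $P$ *feasible*. A minimal infeasible set is a *circuit*. The feasible sets form an independence system containing all singletons. Every such system arises from (1), with one row for each circuit.

For $K\subseteq N$ let $P_I(K)\subseteq R^K$ be the convex hull of the feasible subsets of $K$. We use the sequential lifting theorem of Padberg [9] and of Nemhauser and Trotter [7] in the following form. *If $\sum_{j\in K}\pi_jx_j\le\pi_0$, with $\pi_0>0$, is a facet of $P_I(K)$, then lifting the other variables in any order gives a facet of $P_I$ with the same right-hand side, the same coefficients on $K$, and nonnegative coefficients elsewhere.* We call the initial inequality the *seed*. A zero-one point that violates the seed also violates the lifted facet.

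Padberg ends his note by quoting Jeroslow's bound $2^{n-1}$ for the number of facets needed. This is not a bound on all the facets of a zero-one polytope, of which there can be at least $(n-\lceil2\log_2n\rceil-1)!$ (see reference 1). Jeroslow's theorem [6] counts the inequalities needed to single out the zero-one points. It concerns arbitrary sets of vertices of the cube, and its inequalities need not be facets. The remark therefore leaves three questions about (1). How many cuts are needed? Can lifting supply them? How fast does their number fall if only points far from feasibility must be cut off?

Let $\nu(x)$ be the least number of elements whose deletion makes the set $x$ feasible. An *$r$-formulation* is a system of valid inequalities for $P_I$ such that every $x$ with $\nu(x)\ge r$ violates at least one of them. A 1-formulation has the same zero-one solutions as (1). Any zero-one solution of an $r$-formulation can be repaired by setting fewer than $r$ variables to zero.

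Throughout, $r\ge1$ is fixed. The letters $C,C'$ denote positive constants that depend only on $r$ and may change from line to line. We write $M=\binom n{\lfloor n/2\rfloor}$, which has order $2^n/\sqrt n$.

**THEOREM 1.**

*(i) Every problem (1) has an $r$-formulation with at most $CM/n^r$ inequalities $\pi x\le\pi_0$, in which all $\pi_j$, $j\in N$, belong to $\{0,r,r+1\}$.*

*(ii) Every problem (1) has a 1-formulation consisting of at most $CM/n$ facets of $P_I$, each lifted from a seed whose coefficients belong to $\{1,2\}$. For $r\ge2$ it has an $r$-formulation consisting of at most $CM(\log n)/n^r$ facets.*

*(iii) For all large $n$ there is a problem (1) for which every $r$-formulation has at least $M/(Cn^r)$ inequalities.*

For $r=1$ and arbitrary inequalities, the least size of a formulation is known as the threshold number of a monotone Boolean function [5], or the dimension of a simple game [10]. The lower bound $M/n$ is known in that case (references 8 and 11). Sperner's theorem gives the upper bound $M$, and a covering code of radius one gives $O(2^n/n)$. For facets, the only earlier bound we know is $M$, obtained by lifting one inequality for each circuit. We know of no earlier treatment of $r\ge2$.

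Say that $w$ *covers* $x$ if $x\subseteq w$ and $|w\setminus x|\le r$. A family $W$ covers a family $A$ if each member of $A$ is covered by some member of $W$. Parts (i) and (ii) will follow from the next result.

**THEOREM 2.** *Every antichain of subsets of $N$ is covered by a family of at most $CM/n^r$ sets.*

Two sets covered by the same $w$ are at Hamming distance at most $2r$. Thus Theorem 2 contains the theorem of Gunby, He, Narayanan, and Spiro [4] that an antichain with minimum distance $2r+1$ has $O(M/n^r)$ members. Their bound is of optimal order, and hence so is ours.

We begin with a covering result that makes no reference to antichains. For real functions on $\{0,1\}^n$ put $\langle f,g\rangle=\sum_xf(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The degree of $f$ is its degree as a multilinear polynomial. Define

$$Uf(x)=\frac1n\sum_{j\notin x}f(x+j),\qquad Df(x)=\frac1n\sum_{j\in x}f(x-j),\qquad T=U+D.$$

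The operators $U$ and $D$ are adjoint. Each has norm at most 1 and raises the degree by at most 1. The operator $T$ averages over the neighbors of a point. The characters $\chi_S(x)=(-1)^{|S\cap x|}$ form an orthogonal basis, with $T\chi_S=(1-2|S|/n)\chi_S$, and those with $|S|\le d$ span the functions of degree at most $d$.

*Proposition 1.* Let $0<\rho\le1$, and let $f$ have degree at most $(1-\rho)n/2$. Then $\{x : |f(x)|\ge1\}$ is covered by a family of at most $C\rho^{-\alpha}\|f\|^2/n^r$ sets, where $\alpha=2r^2+7r$.

*Proof.* We shall reduce the norm of $f$ by random steps, arranged so that a step changes $f(x)$ appreciably only if it also covers $x$.

Let $q$ be a power of 2 with $rq\le n$. Choose uniformly at random $r$ disjoint blocks $B_1,\dots,B_r\subseteq N$ of size $q$. Label each block by a random bijection with the additive group of $\mathbb F_2^{\log_2q}$, and choose independent uniform elements $b_1,\dots,b_r$ of that group. Let $\sigma_k(x)$ be $b_k$ plus the sum of the labels of $x\cap B_k$, and put

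$$\Gamma=\{y : \sigma_1(y)=\dots=\sigma_r(y)=0\}.$$

Each $y$ belongs to $\Gamma$ with probability $q^{-r}$.

Let $i_k(x)$ be the element of $B_k$ with label $\sigma_k(x)$. If none of $i_1(x),\dots,i_r(x)$ belongs to $x$, let $y(x)$ be $x$ with these elements added, and set $Vg(x)=g(y(x))$. Otherwise set $Vg(x)=0$. When $y(x)$ is defined it covers $x$, and it lies in $\Gamma$ because $\sigma+\sigma=0$ for every label $\sigma$.

The random operator $V$ satisfies

$$\deg Vg\le\deg g+rq,\qquad \mathbb E\,Vg=\theta U^rg,\qquad \mathbb E\|Vg\|^2\le\|g\|^2,\tag{2}$$

where $\theta=n^r/[n(n-1)\cdots(n-r+1)]\ge1$. For the first assertion, write $Vg$ as a sum over the possible values of $(i_1(x),\dots,i_r(x))$. Each term is $g$ with $r$ variables complemented, multiplied by an indicator that depends only on the $rq$ variables in the blocks. For the other two, observe that for fixed $x$ the sequence $(i_1(x),\dots,i_r(x))$ is uniform among sequences of distinct elements of $N$. This gives the mean. It also gives the norm bound, since complementing a fixed set of variables permutes the cube.

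Put $d^*=(1-\rho/2)n/2$. If $\deg g\le d^*$, then

$$\|Dg\|\,\|g\|\ge\langle Dg,g\rangle=\tfrac12\langle Tg,g\rangle\ge\tfrac\rho4\|g\|^2 .$$

Hence $\|D^rF\|^2\ge\beta\|F\|^2$, with $\beta=(\rho/4)^{2r}$, whenever $\deg F+r\le d^*$. For such $F$, (2) gives

$$\mathbb E\|F-VD^rF\|^2\le\|F\|^2-2\theta\|D^rF\|^2+\|D^rF\|^2\le(1-\beta)\|F\|^2.\tag{3}$$

Now set

$$\gamma=1-\frac{\beta}{r+3},\qquad \varepsilon_t=\tfrac12(1-\gamma)\gamma^t,\qquad \mu_t=\frac{\rho n\varepsilon_t}{4r}\qquad(t=0,1,\dots).$$

Then $\sum_t\varepsilon_t=1/2$ and $1-\beta\le\gamma^{r+3}$. Let $\tau$ be the first index with $\mu_\tau<1$. For $t<\tau$ let $q_t$ be the power of 2 in $(\mu_t/2,\mu_t]$, and choose the pairs $(\Gamma_t,V_t)$ independently, with block sizes $q_t$. Starting from $f_0=f$, define

$$g_t=D^rf_t,\qquad f_{t+1}=f_t-V_tg_t,\qquad W_t=\{y\in\Gamma_t : |g_t(y)|>\varepsilon_t\}\qquad(t<\tau).$$

Finally put $W_\tau=\{x : |f_\tau(x)|\ge1/2\}$.

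Suppose that $|f(x)|\ge1$ and that no $W_t$ with $t<\tau$ covers $x$. Then $|V_tg_t(x)|\le\varepsilon_t$ for all $t<\tau$, so $x\in W_\tau$. Thus $W_0\cup\dots\cup W_\tau$ always covers the required set.

Step $t$ raises the degree by at most $r+rq_t\le2r\mu_t$, and $\sum_t2r\mu_t=\rho n/4=d^*-(1-\rho)n/2$. Therefore (3) applies at every step, and $\mathbb E\|f_t\|^2\le\gamma^{(r+3)t}\|f\|^2$ for $t\le\tau$. Since $g_t$ is independent of $\Gamma_t$ and $\|g_t\|\le\|f_t\|$, we have for $t<\tau$

$$\mathbb E|W_t|\le\Big(\frac2{\mu_t}\Big)^r\varepsilon_t^{-2}\,\mathbb E\|f_t\|^2\le\Big(\frac{8r}{\rho n}\Big)^r\Big(\frac2{1-\gamma}\Big)^{r+2}\gamma^t\|f\|^2 .$$

The same bound holds for $t=\tau$, because $|W_\tau|\le4\|f_\tau\|^2$, $\mu_\tau<1$, and $\varepsilon_\tau\le1/2$. Sum over $t$ and substitute $1-\gamma=(\rho/4)^{2r}/(r+3)$. The expected size of the covering family is then within the stated bound, and so is its size for some outcome. ∎

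The restriction on the degree can be exchanged for a bounded number of averaging steps.

*Proposition 2.* Let $L=\lceil\alpha/2\rceil+1$. For every real function $u$ on the cube, $\{x : T^Lu(x)\ge1\}$ is covered by a family of at most $C\|u\|^2/n^r$ sets.

*Proof.* For $k\ge1$ let $u_k^{\pm}$ be the projection of $u$ onto the eigenspaces of $T$ whose eigenvalues $\lambda$ satisfy $2^{-k}<\pm\lambda\le2^{1-k}$. The rest of $u$ is annihilated by $T$. Put $f_k^\pm=2^{k+1}T^Lu_k^\pm$. If $T^Lu(x)\ge1$, then $|f_k^\pm(x)|\ge1$ for some $k$ and some sign.

Both $f_k^+$ and $\chi_Nf_k^-$ have degree at most $(1-2^{-k})n/2$, and multiplication by $\chi_N$ does not change absolute values. By Proposition 1, the set $\{|f_k^\pm|\ge1\}$ is covered by at most

$$C\,2^{\alpha k}\,4^{k+1}\,4^{(1-k)L}\,\|u_k^\pm\|^2/n^r\le C'\|u_k^\pm\|^2/n^r$$

sets. The functions $u_k^\pm$ are orthogonal, so summing proves the proposition. ∎

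*Proof of Theorem 2.* We may assume $n\ge8L$. Let $A$ be the antichain and $A^+$ the family of all supersets of its members. Call an edge of the cube a *boundary edge* if exactly one of its ends is in $A^+$. Let $u(x)$ be the number of boundary edges at $x$, divided by $n$.

A maximal chain contains at most one boundary edge. An edge between levels $k$ and $k+1$ lies in a fraction $1/[(n-k)\binom nk]\ge1/(nM)$ of the maximal chains. Hence there are at most $nM$ boundary edges, and

$$\|u\|^2\le\sum_xu(x)\le2M.\tag{4}$$

We claim that

$$Tu(x)\ge\frac{\min(|x|,\,n-|x|)}{n}\,u(x).\tag{5}$$

Consider the pairs $i\in x$, $j\notin x$ with $x-i\notin A^+$ and $x+j\in A^+$. There are $nu(x)(n-|x|)$ such pairs if $x\in A^+$, and $nu(x)|x|$ otherwise. For each pair, the point $x-i+j$ is joined by a boundary edge to one of $x-i$ and $x+j$. Different pairs give different edges. The number of boundary edges at the neighbors of $x$ is $n^2Tu(x)$, and (5) follows.

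Let $x\in A$ with $n/4\le|x|\le3n/4$. Since $x$ is minimal in $A^+$, we have $u(x)=|x|/n\ge1/4$. By (5), $Tu\ge u/8$ at all points within distance $L$ of $x$. Consequently $T^Lu(x)\ge8^{-L}/4$. Proposition 2, applied to $4\cdot8^Lu$, and (4) show that all these $x$ are covered by $CM/n^r$ sets.

By Hoeffding's inequality, at most $2e^{-n/8}2^n\le CM/n^r$ sets have size outside $[n/4,3n/4]$. Each of them covers itself. ∎

We now turn the covering sets into cuts.

*Proof of Theorem 1(i).* Let $A$ be the antichain of minimal sets with $\nu(x)\ge r$. Our inequalities will have nonnegative coefficients when written as $\pi x\le\pi_0$, so it is enough to cut off the members of $A$. Take a family $W$ from Theorem 2, and discard any of its sets that cover no member of $A$.

For $w\in W$ let $X_w$ be the family of all sets $x$ covered by $w$ with $\nu(x)\ge r$. Let $S$ be the union of the sets $w\setminus x$ over $x\in X_w$. Consider

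$$r\sum_{j\in S}(1-x_j)+(r+1)\sum_{j\in w\setminus S}(1-x_j)\ge r(r+1).\tag{6}$$

At a member of $X_w$ the left side is at most $r^2$, so (6) cuts off all of $X_w$.

To check validity, let $z$ be feasible and put $Y=w\setminus z$. For $x\in X_w$ the set $x\cap z$ is feasible, so $|x\cap Y|\ge r$. If $|Y|\ge r+1$, then $z$ satisfies (6). If $|Y|=r$, then $Y\subseteq x$ for every $x\in X_w$. In that case $Y\cap S=\emptyset$, and again $z$ satisfies (6). ∎

*Proof of Theorem 1(ii).* Keep the same notation, and first let $r=1$. Then $A$ is the family of circuits, and $S=\{j\in w : w-j\text{ is infeasible}\}$.

Suppose $w$ covers at most two circuits. For each such circuit $K$, use the seed $\sum_{j\in K}x_j\le|K|-1$. It is a facet of $P_I(K)$, being tight at the $|K|$ sets $K-j$.

Otherwise there are three circuits $w-i_1$, $w-i_2$, $w-i_3$, and we use (6) as the seed. It is tight at the feasible set $w\setminus Y$ for each of the following choices of $Y$:

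$$\{j\}\ \ (j\in w\setminus S),\qquad \{i_1,j\}\ \ (j\in S-i_1),\qquad \{i_2,i_3\}.$$

The three pairs within $\{i_1,i_2,i_3\}$ span the corresponding unit vectors, so these $|w|$ incidence vectors span $R^w$. Hence (6) is a facet of $P_I(w)$. In the form $\pi x\le\pi_0$ its coefficients belong to $\{1,2\}$, and $\pi_0\ge|w|-2>0$.

Lifting the seeds gives at most $2|W|$ facets of $P_I$ that together cut off every circuit.

Now let $r\ge2$. For $w\in W$ consider the polyhedron

$$Q_w=\{c\in R^w : c\ge0,\ \ c(w\setminus z)\ge1\text{ for all feasible }z\},$$

where $c(Y)=\sum_{j\in Y}c_j$. The coefficient vector of (6), divided by $r(r+1)$, is a point $c^*\in Q_w$. It satisfies $c^*(w\setminus x)\le r/(r+1)$ for all $x\in X_w$.

The point $c^*$ dominates a convex combination of vertices of $Q_w$. By Markov's inequality, a vertex $c$ drawn according to this combination has $c(w\setminus x)<1$ with probability at least $1/(r+1)$. Since $|X_w|\le(n+1)^r$, independent draws give a list of at most $C\log n$ vertices that contains such a vertex for every $x\in X_w$.

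Let $c$ be a vertex of $Q_w$ with support $K$. The inequality $\sum_{j\in K}c_j(1-x_j)\ge1$ is valid. The vectors $K\setminus z$ arising from the constraints tight at $c$ span $R^K$, and the sets $K\cap z$ are feasible. The inequality is therefore a facet of $P_I(K)$. In the form $\pi x\le\pi_0$ it has $\pi_0>0$, because singletons are feasible. Lifting the listed seeds completes the proof. ∎

For the lower bound we declare a random half of an error-correcting code infeasible. Let $n$ be large, let $p$ be a prime with $n<p\le2n$, and put

$$h(j)=(j,j^2,\dots,j^{r-1})\in\mathbb F_p^{r-1},\qquad h(x)=\sum_{j\in x}h(j).$$

For $r=1$ the group is trivial. By Newton's identities, two multisets of equal size at most $r-1$ coincide if they have the same $h$-sum. Put $k=\lfloor n/2\rfloor$ and choose $b$ so that

$$G=\{x : |x|=k,\ h(x)=b\}$$

has at least $M/p^{r-1}$ members. Distinct members of $G$ satisfy $|x\setminus x'|\ge r$. This is a constant-weight code of the kind constructed by Graham and Sloane [3]. We need to know that it is well spread.

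*Proposition 3.* There is a constant $C_0$, depending only on $r$, such that the following holds for large $n$. Let $J\subseteq N$ have $\ell\ge n^{7/8}$ elements, and put $d=d(\ell)=\lceil C_0(n/\ell)^3\rceil$. Then every element of $\mathbb F_p^{r-1}$ is the $h$-sum of more than $n^2$ subsets of $J$ of size $d$.

*Proof.* Put $\delta=\ell/n$ and $\varphi(\xi)=\ell^{-1}\sum_{j\in J}\exp(2\pi\mathrm i\,\xi\cdot h(j)/p)$ for $\xi\in\mathbb F_p^{r-1}$.

If $\xi\ne0$, the polynomial $j\mapsto\xi\cdot h(j)$ takes each value at most $r-1$ times. So for at least half of the pairs $(j,j')\in J^2$, its two values are at circular distance at least $\ell/(8r)$. Using $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$, we obtain

$$|\varphi(\xi)|^2\le1-\delta^2/(64r^2).$$

Orthogonality and Newton's identities give

$$\sum_\xi|\varphi(\xi)|^{2r-2}\le(r-1)!\,(p/\ell)^{r-1}\le(2r/\delta)^{r-1}.$$

If $C_0$ is large enough, these two estimates imply $\sum_{\xi\ne0}|\varphi(\xi)|^{t}\le1/2$ for every $t\ge d-2$. By Fourier inversion, the $h$-sum of $t$ independent uniform elements of $J$ then takes each value with probability between $\frac12p^{1-r}$ and $\frac32p^{1-r}$.

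Draw $d$ such elements. For large $n$ we have $d^2\le\ell/3$. The probability that they have a prescribed sum and include a repetition is at most $\binom d2\ell^{-1}\cdot\frac32p^{1-r}\le\frac14p^{1-r}$. The number of $d$-subsets with the prescribed sum is therefore at least

$$\frac{\ell^d}{4\,d!\,p^{r-1}}\ge\frac{\ell^{d/2}}{4p^{r-1}}.$$

This exceeds $n^2$ when $C_0\ge4r+8$ and $n$ is large. ∎

Call a family of the form $\{x\in G : \pi x>\pi_0\}$ a *trace*.

*Proposition 4.* For large $n$ and every $s\ge1$, there are at most $(2+s/n)^{Cn}$ traces with $s$ members.

*Proof.* We first use Chow's argument [2] to show that a trace $X$ is determined by $|X|$ and the vector $\sum_{x\in X}x$. If a different trace $X'$ had the same data, then $X\setminus X'$ and $X'\setminus X$ would have equal positive sizes and equal sums. This is impossible, since the inequality defining $X$ gives $\pi x>\pi_0$ on the first family and $\pi x\le\pi_0$ on the second. So there are at most $(s+1)^n$ traces of size $s$, which proves the proposition for $s\ge n^2$.

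Let $X$ be a trace of size $s<n^2$. List the elements of $N$ in nonincreasing order of $\pi_j$, and let $z$ consist of the first $k$. Give the element in position $t$ the *depth* $k+1-t$ if $t\le k$, and $t-k$ if $t>k$. We claim that, for every integer $\ell$ with $n^{7/8}\le\ell\le n$,

$$\text{each }x\in X\text{ differs from }z\text{ in fewer than }2d(\ell)\text{ elements of depth greater than }\ell.\tag{7}$$

Write $d=d(\ell)$. Suppose that $x\setminus z$ contains a set $E'$ of $d$ elements of depth greater than $\ell$, and take any $d$-subset $E$ of $z\setminus x$. The set $(z\setminus E)\cup E'$ has $\pi$-value at least $\pi x$, because $x$ is obtained from it by further exchanges of elements of $z$ for elements outside $z$.

Let $J$ consist of the $\ell$ elements outside $z$ of depth at most $\ell$. Replacing $E'$ by any $d$-subset of $J$ does not lower the $\pi$-value. By Proposition 3, more than $n^2$ of the resulting sets lie in $G$, and hence in $X$. This is a contradiction. If instead $z\setminus x$ contains a set $E$ of $d$ elements of depth greater than $\ell$, we argue in the same way, replacing $E$ by $d$-subsets of the $\ell$ elements of $z$ of least depth. This proves (7).

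Let $v_j$ be the number of members of $X$ that differ from $z$ at $j$. Then $s$, $z$, and $v$ determine $X$. Let $\ell_0$ be the least power of 2 with $\ell_0\ge n^{7/8}$. The elements of depth at most $\ell_0$ contribute at most $2\ell_0\ln(1+n^2)\le n$ to $\sum_j\ln(1+v_j)$.

For a power of 2 with $\ell_0\le\ell\le n$, at most $2\ell$ elements have depth in $(\ell,2\ell]$. By (7) their $v_j$ sum to at most $2sd(\ell)$. By concavity they contribute at most

$$2\ell\ln\big(1+sd(\ell)/\ell\big)\le2\ell\,\big[\ln(2+s/n)+4\ln(n/\ell)+C\big].$$

Summing over these $\ell$ gives $\prod_j(1+v_j)\le\Pi$, where $\Pi=(2+s/n)^{C'n}$.

The number of nonnegative integer vectors $v$ with this property is at most $\Pi^2\big(\sum_{t\ge1}t^{-2}\big)^n\le2^n\Pi^2$. There are at most $2^n$ choices of $z$, and the proposition follows. ∎

*Proof of Theorem 1(iii).* Put each member of $G$ into a family $A$ independently with probability $1/2$. By Proposition 4, for a large enough constant $\kappa$ the expected number of traces of size at least $\kappa n$ contained in $A$ is at most

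$$\sum_{s\ge\kappa n}2^{-s}(2+s/n)^{Cn}\le\sum_{s\ge\kappa n}2^{-s/2}<\tfrac12 .$$

Also $|A|\ge|G|/2$ with probability at least $1/2$. We can therefore fix $A$ so that $|A|\ge|G|/2$ and $A$ contains no such trace.

Declare feasible the singletons, the empty set, and all subsets of members of $G\setminus A$. This defines a problem (1). Each $x\in A$ has $\nu(x)\ge r$, by the distance property of $G$ and because $k>r$.

The members of $G$ that violate a given valid inequality form a trace contained in $A$, so there are fewer than $\kappa n$ of them. An $r$-formulation must consequently have at least $|G|/(2\kappa n)\ge M/(Cn^r)$ inequalities. ∎

*Example.* The explicit facets in reference 9 are lifted from seeds $\sum_{j\in K}x_j\le\pi_0$, where $K$ is infeasible and its feasible subsets are exactly those of size at most $\pi_0$. These seeds cannot replace (6) in Theorem 1(ii).

We use a parity system like that of Taylor and Zwicker [10]. Let $n=2k\ge6$ and split $N$ into halves $N_1$ and $N_2$. Declare feasible all sets of size less than $k$, and those $k$-sets that meet $N_1$ in an odd number of elements.

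Every set with more than $k$ elements contains both a feasible and an infeasible $k$-set. So in a seed of the above kind, $K$ must be an infeasible $k$-set and $\pi_0=k-1$. For $j\notin K$ the set $K+j$ contains a feasible $k$-set, which consists of $j$ and $k-1$ elements of $K$. All lifting coefficients are therefore zero, and each resulting facet cuts off only one $k$-set.

A 1-formulation by these facets needs $(1/2+o(1))M$ members. Once the seeds (6) are admitted, $O(M/n)$ lifted facets suffice for this and every other problem (1).

## NOTES

1. The idea of covering in rounds, each working on a block of coordinates, comes from the recursive constructions of Cooper, Ellis, and Kahng [12], Krivelevich, Sudakov, and Vu [14], and Pikhurko [15]. Those constructions cover a whole cube or a whole level. Proposition 1 reaches irregular sets by tracking the uncovered points with a polynomial of low degree. Taking $f=1$ recovers the order of the bound in reference 12, and Theorem 2 for a middle level recovers the corresponding case of reference 15. By the deduction in reference 4, Theorem 2 also implies the form of Halász's anticoncentration inequality [13] stated there.

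2. When $r$ grows with $n$, the problem becomes one of coding theory. For $1\le r<n$ let $B(n,r)$ be the largest size of a constant-weight code of length $n$ and minimum distance at least $2r$. In each level choose a maximal such code among the sets with $\nu\ge r$. The inequalities $\sum_{j\in z}x_j\le|z|-r$, one for each codeword $z$, form an $r$-formulation of size at most $(n+1)B(n,r)$. Conversely, the proof of Theorem 1(iii), applied to a largest code with only the count $(s+1)^n$, gives a worst-case lower bound of order $B(n,r)/(n\log n)$. Theorem 1 closes the gap between these bounds for every fixed $r$.

3. We have not optimized the constants. We do not know whether the factor $\log n$ for facets is necessary when $r\ge2$.

## ADDITIONAL REFERENCES

12. J. N. Cooper, R. B. Ellis, and A. B. Kahng, "Asymmetric Binary Covering Codes," *J. Combin. Theory Ser. A* **100**, 232–249 (2002).
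13. G. Halász, "Estimates for the Concentration Function of Combinatorial Number Theory and Probability," *Period. Math. Hungar.* **8**, 197–211 (1977).
14. M. Krivelevich, B. Sudakov, and V. H. Vu, "Covering Codes with Improved Density," *IEEE Trans. Inform. Theory* **49**, 1812–1815 (2003).
15. O. Pikhurko, "Constructions of Turán Systems That Are Tight up to a Multiplicative Constant," arXiv:2406.07443 (2024).
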